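# Limits of Target-Based Leverage Score Sampling for the Canonical Polyadic Decomposition when the Rank Exceeds the Mode Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fakih, Grigori and Pierce recently proposed to accelerate the alternating least squares optimization of the canonical polyadic decomposition (CPD-ALS) by choosing the sampled rows once, from the target tensor alone. Their sample size is proportional to $R/\beta$, where $R$ is the CP rank and $\beta$ measures how well the sampling distribution dominates the leverage scores of the exact Khatri–Rao product (KRP). They obtain $\beta=1$ when the matricized tensor has rank $R$. We determine the worst-case cost of dropping this assumption for real tensors of fixed order $N$ and exact CP rank $R$.

If $R$ exceeds the rank of the matricization by at most $q$, the leverage scores of several unfoldings achieve $R/\beta=O(R^{\min(q+1,N-1)})$. This order is necessary for any sample that must serve every exact CPD of the target. When the CPD is unique, a computational obstacle remains. Fix $\eta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm can list $n^{2-\eta}$ rows that include all rows of leverage score one, for every $n\times n\times n$ tensor of rank $n+1$ with a unique CPD. For order $N$ and $q=\binom{N-1}{2}$, the same holds with $R^{N-1-\eta}$ rows. Both exponents are optimal.

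## I. Introduction

The canonical polyadic decomposition (CPD) compresses a tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_N}$ by writing it as a sum of rank-one tensors [1]. The least possible number $R$ of terms is the CP rank. We call a decomposition $\mathcal T=[\![\mathbf F_1^*,\dots,\mathbf F_N^*]\!]$ with $R$ terms an exact CPD.

The alternating least squares (ALS) algorithm updates one factor matrix at a time. For the first mode it solves

$$\min_{\mathbf F}\|\mathbf W\mathbf F^T-\mathbf T_1^T\|_F^2,\tag{1}$$

where $\mathbf T_1\in\mathbb R^{n_1\times m}$ is the mode-1 matricization and $\mathbf W\in\mathbb R^{m\times R}$ is the Khatri–Rao product (KRP) of the other current factors. Randomized solvers keep only a few of the $m=n_2\cdots n_N$ rows [2–6]. Those based on the leverage scores of $\mathbf W$ must return to the target tensor after every update.

Recently, Fakih, Grigori and Pierce [7] proposed to sample for the exact KRP $\mathbf W^*$ instead, since it does not change during the optimization. Their Theorem IV.6 assumes a distribution $\mathbf p$ on the rows with

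$$p_i\ge\beta\, l_i(\mathbf W^*)/R\quad\text{for all } i,\tag{2}$$

where $l_i$ is the $i$-th leverage score. It gives $(1+\epsilon)$-relative accuracy in (1), with probability $1-\delta$, from

$$s=\frac{R\gamma}{\beta}\max\left(\frac4{\delta\epsilon},\frac{144\ln(2R/\delta)}{\epsilon_0^2}\right)$$

samples. Here $\gamma=\max_i l_i(\mathbf W)/l_i(\mathbf W^*)$ and $\epsilon_0$ is a constant.

Although $\mathbf W^*$ is unknown, it has the same leverage scores as $\mathbf T_1^T$ when $\operatorname{rank}\mathbf T_1=R$. This requires $R\le n_1$, which fails in the quantum chemistry application of [7]. For $R>n_1$, that work reports encouraging experiments, and it names the recovery of all large leverage scores of the KRP as a goal of further research.

In this work, we study how far such a recovery can go. The governing parameter is the **excess**

$$q=R-\operatorname{rank}\mathbf T_1 .$$

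We prove in Theorem IV.2 that (2) can be achieved from $\mathcal T$ and $R$ alone with $R/\beta=O(R^{\min(q+1,N-1)})$, simultaneously for all exact CPDs. Theorem IV.3 shows that this is optimal for fixed $N$, even if the sampled KRP is only required to have full rank. Thus each unit of excess costs a factor of order $R$, until the exponent reaches $N-1$.

The tensors of Theorem IV.3 have many exact CPDs. If the CPD is unique, the target determines the leverage scores, and one might hope that a better pivoting scheme would find them. Theorem IV.9 rules this out unless $\mathsf{NP}=\mathsf{RP}$. For order three, the scores are given by one QR factorization when $q=0$. When $q=1$, no polynomial-time method improves on the worst-case guarantee of uniform sampling for cubic tensors by a factor $R^\eta$.

The lower bounds are worst-case statements about the sampled subproblem at the exact KRP. They do not conflict with the experiments in [7], and they do not apply to samplers that use the current KRP.

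## II. Preliminaries

In this section, we relate exact CPDs to subspaces, state a necessary condition on a row sample, and review earlier work. All tensors and decompositions are real, $N\ge3$, and we treat the first mode without loss of generality. We write $\odot$, $\circledast$ and $\otimes$ for the Khatri–Rao, Hadamard and tensor products, and $[n]=\{1,\dots,n\}$.

### A. Tensor Operations and Rank-One Covers

We view the columns of $\mathbf W^*$ as rank-one tensors in $\mathbb R^{n_2}\otimes\dots\otimes\mathbb R^{n_N}$, so that rows are indexed by $(i_2,\dots,i_N)$. Rank-one tensors are nonzero by convention. A family of them **covers** a subspace $L$ if its span contains $L$. Let $\rho(L)$ be the least size of a cover.

Take $L=\operatorname{range}(\mathbf T_1^T)$, the span of the mode-1 slices. The identity $\mathbf T_1^T=\mathbf W^*\mathbf F_1^{*T}$ shows that $R=\rho(L)$ and that the exact KRPs are the smallest covers of $L$. A smallest cover is linearly independent, so it determines $\mathbf F_1^*$. The CPD is **unique** if the smallest cover is unique up to order and scaling.

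The same argument applies in every mode. Hence the KRP of any $N-1$ exact factors has full column rank, and

$$\operatorname{range}(\mathbf F_k^*)=\operatorname{range}(\mathbf T_k)\quad\text{for all }k.\tag{3}$$

In particular, appending zero slices or modes of size one affects neither the rank nor uniqueness.

### B. Leverage Scores and Spanning Sets

The leverage score $l_i(M)$ of a subspace $M$ is the $i$-th diagonal entry of its orthogonal projector. The scores of a matrix are those of its range. The scores sum to $\dim M$, do not decrease when $M$ is enlarged, and multiply under tensor products of subspaces. Moreover, $l_i(M)=1$ exactly when the coordinate vector $e_i$ lies in $M$.

A set $I$ of rows is a **spanning set** for $\mathbf W^*$ if the submatrix $\mathbf W^*_{I,:}$ has rank $R$.

**Lemma II.1.** *Every spanning set contains all rows of leverage score one. If a sampling matrix $\mathbf S$, with any weights, selects a set that is not spanning, then $\|\mathbf S\mathbf W^*\mathbf F^T-\mathbf S\mathbf T_1^T\|_F$ has minimizers whose residual $\|\mathbf W^*\mathbf F^T-\mathbf T_1^T\|_F$ is arbitrarily large.*

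*Proof.* If $e_i=\mathbf W^*c$ and $i\notin I$, then $c\ne0$ and $\mathbf W^*_{I,:}c=0$. For the second claim, take $c\neq0$ with $\mathbf S\mathbf W^*c=0$. Every $\mathbf F=\mathbf F_1^*+vc^T$ is a minimizer, with residual $\|v\|\,\|\mathbf W^*c\|$. ∎

The optimal residual at $\mathbf W=\mathbf W^*$ is zero, so spanning is necessary for a relative-error guarantee there. By continuity, a fixed sample that does not span also violates the embedding condition used in [4, 7] at every $\mathbf W$ close enough to $\mathbf W^*$.

### C. Complexity and Previous Work

We use one result from complexity theory.

**Theorem II.2** (Valiant and Vazirani [8])**.** *If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.*

When the factors of a KRP are known, products of their leverage scores give $R/\beta\le R^{N-1}$ [2, 4]. Malik [5] removed the exponential dependence on $N$, and Bharadwaj et al. [6] sample efficiently with $\beta=1$. In our problem the factors are unknown, and the closest result is the case $q=0$ in [7]. Our upper bound merges modes to restore full column rank, a device from the theory of CPD uniqueness [9, 10].

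Håstad [11] proved that tensor rank is NP-hard. Schaefer and Štefankovič [12] and Shitov [13] encoded general polynomial systems in it. We borrow from these works the use of quadratic encodings and the substitution method, which factors out rank-one slices.

Those results do not imply hardness of the leverage scores. Indeed, for $q=0$ the scores can be computed without finding any decomposition. We need a reduction with constant excess and a unique CPD, in which one hidden row ranges over polynomially many positions. Its last step, which recovers a witness from short candidate lists, is in the spirit of Sivakumar [14].

## III. Multi-Unfolding Sampling Method

In this section, we describe a sampler that applies for any excess. It replaces $\operatorname{range}(\mathbf T_1^T)$, which is too small when $q>0$, by a few larger subspaces.

### A. Samples from Several Unfoldings

For $J\subseteq\{2,\dots,N\}$, let $\bar J=\{2,\dots,N\}\setminus J$. Let $U_J$ be the column space of the unfolding of $\mathcal T$ whose rows are indexed by the modes in $J$. With the modes put in their natural order, define

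$$M_J=U_{\bar J}\otimes\bigotimes_{j\in J}U_{\{j\}}\subseteq\mathbb R^m .$$

> **Algorithm 1.** **Input:** a tensor $\mathcal T$ and its CP rank $R$.
>
> 1. Set $h=\min(R-\operatorname{rank}\mathbf T_1,\,N-2)$.
> 2. For each $J$ of size $h$, compute orthonormal bases of $U_{\bar J}$ and of $U_{\{j\}}$, $j\in J$.
> 3. To draw a row, choose such a $J$ with probability proportional to $\dim M_J$. Draw the indices in $\bar J$ from the leverage distribution of $U_{\bar J}$. Independently draw each $i_j$, $j\in J$, from that of $U_{\{j\}}$.

The resulting distribution is

$$p_i=\sum_{|J|=h}l_i(M_J)\Big/\sum_{|J|=h}\dim M_J.\tag{4}$$

For $q=0$ it is the leverage distribution of $\mathbf T_1^T$ considered in [7].

### B. Computational Complexity

Every unfolding has rank at most $R$. In exact arithmetic, a pivoted QR factorization of one unfolding therefore costs $O(Rn_1\cdots n_N)$ operations. Algorithm 1 needs at most $\binom{N-1}{h}+N$ of them, all computed before ALS starts.

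## IV. Theoretical Guarantees

### A. Upper Bound for Multi-Unfolding Sampling

**Lemma IV.1.** *Let $h=\min(q,N-2)$. For every exact CPD there is a set $J$ of size $h$ with $\operatorname{range}(\mathbf W^*)\subseteq M_J$.*

*Proof.* For each $j\ge2$, choose a linear functional that vanishes on no column of $\mathbf F_j^*$. After rescaling the columns and absorbing the scales into $\mathbf F_1^*$, the row space of $\mathbf F_j^*$ contains the all-ones vector. Put

$$K_J=\ker\Big(\mathbf F_1^*\odot\bigodot_{j\in J}\mathbf F_j^*\Big).$$

By (3), $\dim K_\emptyset=q$. For $j\notin J$,

$$K_{J\cup\{j\}}=\{c:\ c\circledast f\in K_J\text{ for every row } f \text{ of }\mathbf F_j^*\}\subseteq K_J .$$

Also $K_{\{2,\dots,N-1\}}=0$, because the KRP of $N-1$ exact factors has full column rank.

Suppose that $K_{J\cup\{j\}}=K_J$ for all $j\in\bar J$. Then $K_J$ is closed under entrywise multiplication by the rows of all these $\mathbf F_j^*$, and hence by products of such rows. This gives $K_J\subseteq K_{\{2,\dots,N\}}=0$.

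A nonzero $K_J$ can therefore always be made smaller by adding one mode. It follows that $K_J=0$ for some $J$ of size at most $h$, and we enlarge this $J$ to size $h$. The unfolding with row modes $\bar J$ equals

$$\Big(\bigodot_{j\in\bar J}\mathbf F_j^*\Big)\Big(\mathbf F_1^*\odot\bigodot_{j\in J}\mathbf F_j^*\Big)^T .$$

Since $K_J=0$, its column space $U_{\bar J}$ contains every column of the first matrix. Together with (3), this places every column of $\mathbf W^*$ in $M_J$. ∎

**Theorem IV.2.** *Let $\mathcal T$ have CP rank $R$ and excess $q$, and let $h=\min(q,N-2)$. The distribution (4) satisfies (2) for every exact CPD, with*

$$R/\beta=\binom{N-1}{h}R^{h+1}.$$

*There is also one set of at most this many rows that is spanning for every exact CPD.*

*Proof.* By Lemma IV.1, the numerator in (4) is at least $l_i(\mathbf W^*)$. The denominator is at most $\binom{N-1}{h}R^{h+1}$. For the second claim, choose $\dim M_J$ independent rows of a basis matrix of each $M_J$, and take the union. ∎

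### B. A Matching Lower Bound

The construction generalizes the identity

$$(e_i+e_0)(e_j+e_0)^T-e_ie_j^T=e_ie_0^T+e_0e_j^T+e_0e_0^T .$$

The right-hand sides span only $O(n)$ dimensions for $i,j\in[n]$, while the left-hand sides use $n^2$ different coordinate matrices.

**Theorem IV.3.** *Let $1\le q\le N-2$ and $n\ge1$. There is an order-$N$ tensor of CP rank $R=(q+1)n$, with $\operatorname{rank}\mathbf T_1=n_1=R-q$, such that each of $n^{q+1}$ rows has leverage score one for some exact CPD. Consequently:*

*(a) A distribution that satisfies (2) for every exact CPD has $R/\beta\ge(R/(q+1))^{q+1}$.*

*(b) For any random set of at most $s$ rows, there is an exact CPD for which the set is spanning with probability at most $s/n^{q+1}$.*

*Proof.* Let $d=q+1$. We may take $N=d+1$ and append modes of size one. Work in $(\mathbb R^{n+1})^{\otimes d}$, with basis $e_0,\dots,e_n$ in each mode.

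Choose $c_0,\dots,c_{d-1}$ so that $\sum_tc_tt^j$ is $0$ for $0\le j\le d-2$ and $1$ for $j=d-1$. This is a nonsingular Vandermonde system. Put $\mu=\sum_tc_tt^d$. For $i\in[n]^d$, define

$$Y(i)=\sum_{t=0}^{d-1}c_t\bigotimes_{k=1}^d(e_{i_k}+te_0)=\sum_{k=1}^de_0^{\otimes(k-1)}\otimes e_{i_k}\otimes e_0^{\otimes(d-k)}+\mu\, e_0^{\otimes d}.\tag{5}$$

Let $L$ be the span of all $Y(i)$, and let the mode-1 slices of $\mathcal T$ be a basis of $L$. Then $L=\mathbb RY(1,\dots,1)\oplus L_0$, where $L_0$ has the rank-one basis

$$e_0^{\otimes(k-1)}\otimes(e_j-e_1)\otimes e_0^{\otimes(d-k)},\qquad k\in[d],\quad 2\le j\le n .$$

So $\dim L=d(n-1)+1=dn-q$. For each $i$, this basis and the $d$ rank-one terms in the first sum of (5) form a cover of size $dn$. The term $t=0$ is the coordinate vector of row $i$. It remains to show that these covers are smallest.

The tensor $Y(1,\dots,1)$ has rank at least $d$ for every value of $\mu$. This is the known bound for the W state (see [15]), and we recall its proof. In any decomposition, some term has a last factor that is not parallel to $e_0$. Contract the last mode with a functional that vanishes on that factor and equals $1$ on $e_0$. This removes a term and leaves a tensor of the same form with $d-1$ modes. For $d=1$ the tensor is nonzero, so the bound follows by induction.

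Now let $M\supseteq L$ be spanned by rank-one tensors. In every mode, apply the map that fixes $e_0$ and sends $e_1,\dots,e_n$ to $e_1$. It annihilates $L_0$. The image of $M$ is spanned by rank-one tensors and contains $Y(1,\dots,1)$. Hence $\dim M\ge d(n-1)+d=dn$.

Finally, some row $i\in[n]^d$ has $p_i\le n^{-d}$, which gives (a). Some row $i\in[n]^d$ lies in the random set with probability at most $s/n^d$, which gives (b) by Lemma II.1. ∎

### C. A Core with a Unique Decomposition

The lower bound for unique CPDs is built in three steps. We first replace the $d$ collinear nodes in (5) by a planar configuration with a unique smallest cover. We then tie the hidden row to the solution of a Boolean formula. Finally, we add known rank-one slices that make the excess constant.

Fix $d\ge2$ and put

$$Z=\{z\in\mathbb Z_{\ge0}^2: z_1+z_2\le d-1\},\qquad r=|Z|=\binom{d+1}2,\qquad g_z=(1,z_1,z_2)\in\mathbb R^3 .$$

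Every function on $Z$ has a unique polynomial interpolant of degree at most $d-1$. Indeed, the polynomials $\binom{z_1}a\binom{z_2}b$ with $(a,b)\in Z$ have a unit triangular evaluation matrix. We refer to this property as unisolvence.

Let $P\subset\mathbb R^Z$ consist of the restrictions of polynomials of degree at most $d-2$. Define

$$C=P^\perp,\qquad \Lambda=\Big\{\sum_{z\in Z}c_z\,g_z^{\otimes d}:\ c\in C\Big\}.$$

Both spaces have dimension $d$.

**Lemma IV.4.**

*(a) The tensors $g_z^{\otimes(d-1)}$, $z\in Z$, are linearly independent.*

*(b) For $z\ne z'$, the functionals $c\mapsto c_z$ and $c\mapsto c_{z'}$ are linearly independent on $C$.*

*(c) If $f\in\mathbb R^Z$ and $f\circledast C\subseteq C$, then $f$ is constant.*

*Proof.* Part (a) restates unisolvence.

If (b) fails, a nonzero polynomial of degree at most $d-2$ vanishes on $Z\setminus\{z,z'\}$. Multiplying it by the equation of the line through $z$ and $z'$ contradicts unisolvence.

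In (c), duality gives $f\circledast P\subseteq P$, so $f$ is a polynomial of degree at most $d-2$. If its degree is $j\ge1$, then $fz_1^{d-1-j}$ has degree exactly $d-1$ and restricts to an element of $P$. This again contradicts unisolvence. ∎

**Lemma IV.5.** *We have $\rho(\Lambda)=r$. Up to order and scaling, the only smallest cover of $\Lambda$ is $\{g_z^{\otimes d}:z\in Z\}$.*

*Proof.* Index $\mathbb R^3$ by $0,1,2$. Identify a symmetric tensor of order $j$ with a linear functional on polynomials of degree at most $j$. Its value at $z_1^az_2^b$ is the entry with $a$ indices equal to $1$ and $b$ indices equal to $2$. Then $g_z^{\otimes j}$ is evaluation at $z$. In any mode, the slices of a functional $\mu$ with index $0$ and $1$ are $f\mapsto\mu(f)$ and $f\mapsto\mu(z_1f)$.

Let $\Sigma_j$ consist of the order-$j$ functionals that vanish in degrees at most $j-2$. Let $\Sigma_j'\subset\Sigma_j$ consist of those that also vanish in degree $j-1$. Their dimensions are $2j+1$ and $j+1$. Call a subspace $\Gamma\subseteq\Sigma_j$ *full* if $\Gamma+\Sigma_j'=\Sigma_j$. Unisolvence gives

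$$\Lambda\cap\Sigma_d'=0,\tag{6}$$

so $\Lambda$ is full in $\Sigma_d$.

*The size of a cover.* Let $\Gamma\subseteq\Sigma_j$ be full, with $j\ge2$. Its elements take arbitrary values on the monomials of degree $j-1$. Their slices with index $0$ therefore fill $\Sigma_{j-1}'$, and their slices with index $1$ form a full subspace of $\Sigma_{j-1}$. Thus:

> $(*)$ Deleting the $k$-th factor from each member of a cover of $\Gamma$ gives a cover of $\Sigma_{j-1}$, for any $k$.

We claim that $\rho(\Sigma_j)\ge\binom{j+2}2$. This holds for $\Sigma_1=\mathbb R^3$. For $j\ge2$, let $M\supseteq\Sigma_j$ be spanned by rank-one tensors. Choose among them a basis of a complement $M'$ of $\Sigma_j'$ in $M$. The space $M'\cap\Sigma_j$ is full, so $(*)$ and induction give $\dim M'\ge\binom{j+1}2$. Adding $\dim\Sigma_j'=j+1$ proves the claim.

By $(*)$, it follows that $\rho(\Lambda)\ge\rho(\Sigma_{d-1})\ge r$. The tensors $g_z^{\otimes d}$ attain this bound.

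*Uniqueness.* A cover of size $r$ gives nonzero linear functionals $\sigma_t$ on $C$ with

$$\sum_zc_z\,g_z^{\otimes d}=\sum_{t=1}^r\sigma_t(c)\,y_{t,1}\otimes\dots\otimes y_{t,d}\qquad(c\in C).$$

Fix $k$. By $(*)$, the $r$ tensors $\bigotimes_{l\ne k}y_{t,l}$ cover $\Sigma_{d-1}$, so they are independent. Fix $t$ and contract with a functional that equals $1$ on the $t$-th of them and $0$ on the others. We obtain $\lambda\in\mathbb R^Z$ such that

$$\sigma_t(c)\,y_{t,k}=\sum_z\lambda_zc_z\,g_z\qquad(c\in C).\tag{7}$$

Let $\ell_1,\ell_2$ be independent linear forms on $\mathbb R^3$ that vanish at $y_{t,k}$. By (7), the functions $z\mapsto\lambda_z\ell_a(g_z)$ lie in $C^\perp=P$. Hence $\lambda_z\ell_a(g_z)=f_a(g_z)$ for forms $f_1,f_2$ of degree $d-2$.

The form $\ell_2f_1-\ell_1f_2$ has degree $d-1$ and vanishes at every $g_z$, so it is zero. Therefore $f_a=\ell_af$ for a form $f$ of degree $d-3$, with $f=0$ if $d=2$.

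Replacing $\lambda_z$ by $\lambda_z-f(g_z)$ preserves (7), because each coordinate of $z\mapsto f(g_z)g_z$ lies in $P$. After this replacement, $\lambda_z\ell_1(g_z)=\lambda_z\ell_2(g_z)=0$. So $\lambda_z\ne0$ only if $g_z$ is parallel to $y_{t,k}$.

The left side of (7) is not identically zero, so exactly one such $z$ exists, and $\sigma_t$ is proportional to $c\mapsto c_z$. By Lemma IV.4(b), this $z$ does not depend on $k$. Each member of the cover is thus a multiple of some $g_z^{\otimes d}$, and independence shows that every $z$ occurs. ∎

### D. Encoding a Hidden Row

Let $\Phi$ be a Boolean formula with exactly one satisfying assignment $\xi^*$. Let $n\ge4$ be a power of two, and let $\psi$ be a circuit that maps assignments to $[n]^d$. The row to be hidden is $i^*=\psi(\xi^*)$.

Write $\Phi$ and $\psi$ with NAND gates, using $\nu$ inputs and gates in total. Let $\zeta^*\in\{0,1\}^\nu$ list their values at $\xi^*$. For $u=(u_0,\dots,u_\nu)$, impose

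$$u_t^2=u_tu_0,\qquad u_tu_0=u_0^2-u_{t'}u_{t''},\qquad u_{\rm out}u_0=u_0^2.\tag{8}$$

The first equation is imposed for all $t$, the second for each gate $t$ with inputs $t',t''$, and the third for the output of $\Phi$. The real solutions form the line $\mathbb R(1,\zeta^*)$. Binary expansion gives explicit linear forms $\iota_k$ with $\iota_k(1,\zeta^*)=i_k^*$.

Put

$$B=\mathbb R^{\nu+1}\otimes(\mathbb R^2)^{\otimes d},\qquad b^*=(1,\zeta^*)\otimes(1,i_1^*)\otimes\dots\otimes(1,i_d^*),$$

and number the modes of $B$ from $0$ to $d$. Let $\mathcal Q$ be the following list of quadratic forms in $b\in B$:

- the $2\times2$ minors of all matricizations of $b$;
- the forms defining (8), applied to each mode-$0$ fiber;
- the forms $u_0v_1-\iota_k(u)v_0$, for each $k\in[d]$, mode-$0$ fiber $u$ and mode-$k$ fiber $v=(v_0,v_1)$.

The minors force a nonzero common zero to have rank one, and the other forms determine its factors. Hence the common zeros of $\mathcal Q$ form the line $\mathbb Rb^*$.

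Let $\phi$ be the first coordinate on $B$, so that $\phi(b^*)=1$. Let $B_{k,i}$ consist of the tensors whose mode-$k$ fibers are multiples of $(1,i)$. Then

$$b^*\in B_{k,i_k^*},\qquad B_{k,i}\cap B_{k,i'}=0\quad\text{for } i\ne i'.\tag{9}$$

Set $A=B\oplus B$ and $V=\mathbb R^n\oplus A$. Write elements of $V$ as $(x,a)$ with $a=(a^1,a^2)$, and define

$$\pi(x,a)=(\mathbf 1^Tx,\ \phi(a^1),\ \phi(a^2))\in\mathbb R^3 .$$

On tensors, $\pi$ acts in every mode. The hidden components are

$$w_z=\bigotimes_{k=1}^d\big(e_{i_k^*},\,(z_1b^*,z_2b^*)\big),\qquad z\in Z.$$

They satisfy $\pi w_z=g_z^{\otimes d}$, and $w_{(0,0)}$ is the coordinate vector of row $i^*$.

For each ordered pair of modes $k\ne l$, consider the following bilinear expressions in $(x,a)$ from mode $k$ and $(\bar x,\bar a)$ from mode $l$:

- **(E1)** $x\otimes\bar x$;
- **(E2)** $(\mathbf 1^Tx)\,\bar a-(\mathbf 1^T\bar x)\,a$;
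- **(E3)** $a\otimes\bar a-\bar a\otimes a$;
- **(E4)** $\phi(a^1)\,\bar a^2-\phi(a^2)\,\bar a^1$;
- **(E5)** $Q(a^1,\bar a^1)$ and $Q(a^2,\bar a^2)$, for the symmetric bilinear form of each $Q\in\mathcal Q$;
- **(E6)** $x_i\,\lambda(\bar a)$, for $i\in[n]$ and $\lambda$ in a basis of the functionals vanishing on $B_{k,i}\oplus B_{k,i}$.

Let $E$ be the space of all $Y\in V^{\otimes d}$ such that $\pi Y\in\Lambda$ and the contraction of $Y$ with each coordinate of each expression is zero. These linear conditions can be written down without knowing $\xi^*$.

All the expressions vanish on the factors of each $w_z$. Hence $\sum_zc_zw_z\in E$ for $c\in C$, and $\pi E=\Lambda$.

**Lemma IV.6.**

*(a) The space $E$ contains no rank-one tensor.*

*(b) Let $\tilde w_z=\bigotimes_ky_{z,k}$ for $z\in Z$, with $y_{z,k}\in V$ and $\pi y_{z,k}=g_z$. If $\sum_zc_z\tilde w_z\in E$ for all $c\in C$, then $\tilde w_z=w_z$ for all $z$.*

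*Proof.* (a) Suppose that $Y=\bigotimes_k(x_k,a_k)\in E$ is nonzero. All the expressions then vanish on pairs of its factors.

Assume that some $x_k\ne0$, and take $l\ne k$. By (E1), $x_l=0$, so $a_l\ne0$. By (E2), $\mathbf 1^Tx_k=0$, so $x_k$ has at least two nonzero entries. Then (E6) and (9) give $a_l=0$, a contradiction.

Hence all $x_k=0$. By (E3) the $a_k$ are parallel, and by (E5) they are multiples of some $(t_1b^*,t_2b^*)\ne0$. So $\pi Y$ is a nonzero multiple of $(0,t_1,t_2)^{\otimes d}\in\Sigma_d'$. This contradicts (6).

(b) Let $\omega$ be a coordinate of one of the expressions for modes $k,l$. Contract with $\omega$ and apply $\pi$ in the remaining modes. This gives

$$\sum_zc_z\,\omega(y_{z,k},y_{z,l})\,g_z^{\otimes(d-2)}=0\qquad(c\in C).$$

Thus multiplication by $z\mapsto\omega(y_{z,k},y_{z,l})$ maps $C$ into $C$. By Lemma IV.4(c), every expression takes the same value for all $z\in Z$. Write $y_{z,k}=(x_{z,k},a_{z,k})$ and use the expressions in order.

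- By (E1) and $\mathbf 1^Tx_{z,l}=1$, the vector $x_{z,k}=x_k$ does not depend on $z$.
- By (E2), the difference $a_{z,l}-a_{z,k}$ does not depend on $z$. Applying $a\mapsto\phi(a^1)$ to the first slot of (E3) shows that $z_1(a_{z,l}-a_{z,k})$ does not depend on $z$ either. So the difference is zero, and we write $a_{z,k}=a_z$.
- Expression (E4) equals $z_1a_z^2-z_2a_z^1$. It vanishes at $z=(0,0)$, and hence everywhere. In particular, $a^2_{(1,0)}=a^1_{(0,1)}=0$.
- Each expression in (E5) therefore vanishes at one point of $Z$, and hence everywhere. So $a_z^1,a_z^2\in\mathbb Rb^*$. Applying $\phi$ gives $a_z=(z_1b^*,z_2b^*)$.
- Each expression in (E6) vanishes at $z=(0,0)$, and hence at $z=(1,0)$. By (9), $x_k$ is supported on $i_k^*$. Since $\mathbf 1^Tx_k=1$, we get $x_k=e_{i_k^*}$. ∎

### E. Completion by Known Rank-One Slices

Let $K=E\cap\ker\pi$, with rational basis $Y_1,\dots,Y_\kappa$. We now cover $K$ by explicit rank-one tensors in a larger space, in such a way that their span contains no further rank-one tensors.

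**Splitting the basis.** By (E1), a nonzero entry of $Y_j$ has at most one index in the summand $\mathbb R^n$. Grouping the entries into fibers writes $Y_j$ as a sum of at most $d(\dim A)^{d-1}$ product tensors.

Choose rational $f_1,f_2,f_3\in V$ whose images under $\pi$ are $(0,1,0)$, $(0,0,1)$ and $(1,-1,-1)$. Expand every factor along $V=\ker\pi\oplus\mathbb Rf_1\oplus\mathbb Rf_2\oplus\mathbb Rf_3$. The terms with no factor in $\ker\pi$ sum to zero, because $\pi Y_j=0$.

So $Y_j$ is a sum of at most $4^dd(\dim A)^{d-1}$ product tensors, each with two properties:

- **(P1)** Some factor lies in $\ker\pi$.
- **(P2)** No factor is mapped by $\pi$ to a nonzero multiple of any $g_z$.

**Adding coordinates.** Let $G$ be the smallest group of the form $\mathbb Z_2\times\dots\times\mathbb Z_2$ with $|G|>4^dd(\dim A)^{d-1}$. In particular, $|G|>2d$. Put $\tau=|G|-1$.

For each $j$, take a separate complete bipartite graph with $\tau$ vertices on each side. Assign the terms of $Y_j$ to distinct left vertices, and write $u_{v,1},\dots,u_{v,d}$ for the factors assigned to $v$. All remaining vertices, including every right vertex, receive $u_{v,k}=0$.

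Form $\hat V$ from $V$ by adding one coordinate for each edge, and extend $\pi$ by zero on these coordinates. The **edge block** of a tensor in $\hat V^{\otimes d}$ consists of the entries whose indices are all edges.

At each vertex $v$, label the incident edges bijectively by $G\setminus\{0\}$. Let $\theta_{v,k}:\mathbb R^G\to\hat V$ send $e_0$ to $u_{v,k}$, and send every other basis vector to the edge at $v$ with that label. Put $\Theta_v=\theta_{v,1}\otimes\dots\otimes\theta_{v,d}$.

**The known slices.** Call $X\in(\mathbb R^G)^{\otimes d}$ *invariant* if adding one element of $G$ to all $d$ indices leaves its entries unchanged. The invariant tensors have the basis $\chi_1\otimes\dots\otimes\chi_d$, where the $\chi_k\in\{\pm1\}^G$ are characters with $\chi_1\cdots\chi_d=1$.

Let $\mathcal D$ be the family of images of these basis tensors under all the maps $\Theta_v$. Its members have rank one, and their number is $D=2\kappa\tau|G|^{d-1}$. Define

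$$L_0=\operatorname{span}\mathcal D=\Big\{\sum_v\Theta_vX_v:\ X_v\text{ invariant}\Big\}.$$

By (P1), $\pi L_0=0$.

**Lemma IV.7.**

*(a) The elements of $L_0$ with zero edge block are exactly the elements of $K$, and $\mathcal D$ is linearly independent.*

*(b) Every rank-one tensor in $L_0$ is a multiple of a member of $\mathcal D$.*

*Proof.* Write $Y=\sum_v\Theta_vX_v$, and let $\alpha_v$ be the common diagonal entry of $X_v$. In the edge block of $Y$, the diagonal entry at an edge $vv'$ is $\alpha_v+\alpha_{v'}$. An off-diagonal entry is zero unless all its edges meet at one vertex $v$, in which case it is the corresponding entry of $X_v$.

Every multi-index in $G^d$ has at least $|G|-d\ge2$ translates that avoid $0$. So every off-diagonal value of every $X_v$ appears in the edge block.

(a) Let $\Delta$ be the diagonal tensor of ones in $(\mathbb R^G)^{\otimes d}$. The edge block vanishes exactly when $X_v=\alpha_v\Delta$ for all $v$ and $\alpha_v+\alpha_{v'}=0$ on all edges. By connectivity, this means that $\alpha_v$ equals some $t_j$ on the left side of the $j$-th graph and $-t_j$ on its right side.

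In that case $Y=\sum_jt_jY_j$, and the $t_j$ are arbitrary. If $Y=0$, then all $t_j$ vanish, and hence so do all $X_v$.

(b) Let $Y$ have rank one. By (a) and Lemma IV.6(a), its edge block is nonzero. The support of this block is a product $I_1\times\dots\times I_d$.

Suppose first that all $X_v$ are multiples of $\Delta$. The support is then a single diagonal position, so $\alpha_v+\alpha_{v'}=0$ on all edges but one. The graph containing that edge stays connected without it, which forces the same equation on that edge. This is a contradiction.

So some $X_v$ has a nonzero off-diagonal entry. Its translates show that every $I_k$ contains two distinct edges at $v$. Any edge in $I_l$, $l\ne k$, must meet both of them. A bipartite graph has no triangle, so that edge is also incident to $v$. Thus all the sets $I_l$ consist of edges at $v$.

It follows that $X_{v'}=\alpha_{v'}\Delta$ for $v'\ne v$, and that $\alpha_{v'}+\alpha_{v''}=0$ on all edges away from $v$. Each graph stays connected after deleting $v$. As in (a), we obtain

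$$Y=Y'+\Theta_vX,\qquad Y'\in K,\quad X\text{ invariant}.$$

The restriction of $X$ to $(G\setminus\{0\})^d$ is the edge block of $Y$ at $v$, so it has rank one. A $2\times2$ minor of a matricization of $X$ involves at most $2d<|G|$ group elements, and can be translated to avoid $0$. Hence $X$ itself has rank one.

In the character basis, the support of $X$ is a product set on which $\chi_1\cdots\chi_d=1$. Such a set is a single point. So $\Theta_vX$ is a multiple of a member of $\mathcal D$.

Finally, $Y$ and $\Theta_vX$ agree at every entry with at least one edge index. These entries include all fibers through a nonzero entry of the edge block. Such fibers determine a rank-one tensor, so $Y=\Theta_vX$. ∎

**Proposition IV.8.** *Fix $d\ge2$. From $\Phi$ and $\psi$ one can construct, in time polynomial in $n$ and $\nu$, a rational tensor of order $d+1$ with the following properties whenever $\Phi$ has exactly one satisfying assignment $\xi^*$:*

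- *$\operatorname{rank}\mathbf T_1=n_1$ and $R=n_1+\binom d2=O(n\nu^{d^2})$;*
- *the CPD is unique;*
- *row $\psi(\xi^*)$ of $\mathbf W^*$ has leverage score one.*

*For $d=2$, one can take $n_1=n_2=n_3$.*

*Proof.* Let the mode-1 slices be a rational basis of $L=E+L_0$. Since $K\subseteq L_0$, we have $L\cap\ker\pi=L_0$ and $\pi L=\Lambda$. Hence $n_1=D+d$.

Also $E=K+\{\sum_zc_zw_z:c\in C\}$. So $\mathcal D\cup\{w_z:z\in Z\}$ covers $L$ and has $D+r$ members. We show that it is the only smallest cover.

*Projecting a cover.* Take any smallest cover, with span $M$. The space $\pi M$ is spanned by rank-one tensors, contains $\Lambda$, and has dimension at most $\dim M-D\le r$. Lemma IV.5 gives

$$\dim M=D+r,\qquad M\cap\ker\pi=L_0 .$$

A member of the cover with zero image lies in $L_0$. By Lemma IV.7(b), it is a multiple of a member of $\mathcal D$.

Any nonzero image extends to a rank-one basis of $\pi M$. By Lemma IV.5, it is a multiple of some $g_z^{\otimes d}$, and every $z$ occurs. For each $z$, choose any member with such an image. Scale it to the form $\tilde w_z=\bigotimes_ky_{z,k}$ with $\pi y_{z,k}=g_z$.

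For $c\in C$, the tensor $\sum_zc_z\tilde w_z\in M$ has the same image as some element of $L$. Their difference lies in $M\cap\ker\pi=L_0$, so

$$\sum_zc_z\tilde w_z\in L\qquad(c\in C).\tag{10}$$

*Excluding edge coordinates.* Fix a mode $k$ and an edge with left endpoint $v$. Let $\lambda_z$ be the coordinate of $y_{z,k}$ at that edge. Take the slice at that edge in mode $k$, and apply $\pi$ in the other modes. This operation annihilates $E$ and maps $L_0$ into the span of $\bigotimes_{l\ne k}\pi u_{v,l}$.

By (10), that span contains $\sum_zc_z\lambda_zg_z^{\otimes(d-1)}$ for all $c\in C$. If $\lambda$ has two nonzero entries, these tensors span at least two dimensions by Lemma IV.4(a,b), which is impossible. If $\lambda$ has exactly one, they span the line of some $g_z^{\otimes(d-1)}$, which contradicts (P2). So $\lambda=0$.

*Identifying the cover.* All $y_{z,k}$ therefore lie in $V$. By Lemma IV.7(a), the tensors in (10) lie in $E$. Lemma IV.6(b) now gives $\tilde w_z=w_z$.

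The choice of members was arbitrary, so the cover is $\mathcal D\cup\{w_z\}$ up to order and scaling. Thus the CPD is unique and $R-n_1=r-d=\binom d2$. The column $w_{(0,0)}$ gives row $i^*$ leverage score one.

*Size.* We have $\dim A=O(\nu)$ and $\tau=O(\nu^{d-1})$, and (E1) gives $\kappa=O(n\nu^d)$. Hence $D=O(n\nu^{d^2})$. The construction uses only rational linear algebra on systems of polynomial size.

For $d=2$, the space $K$ contains every $\sum_i(e_i,0)\otimes(0,a_i)$ with $a_i\in B_{1,i}\oplus B_{1,i}$ and $\sum_ia_i=0$. So $\kappa\ge(n/2-1)\dim A\ge n\dim A/4$. It follows that

$$\dim\hat V=n+\dim A+\kappa\tau^2\le2\kappa\tau^2\le n_1 .$$

Modes 2 and 3 can therefore be padded with zero slices to size $n_1$. ∎

### F. Lower Bound for Unique Decompositions

**Theorem IV.9.** *Fix $d\ge2$, $N\ge d+1$ and $0<\eta<1$. Consider rational order-$N$ tensors, given entrywise, that have a unique CPD and satisfy*

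$$\operatorname{rank}\mathbf T_1=n_1,\qquad R=n_1+\binom d2 .$$

*Unless $\mathsf{NP}=\mathsf{RP}$, none of the following can be computed in randomized polynomial time with success probability at least $1/2$ on every such tensor:*

*(a) a set of at most $R^{d-\eta}$ rows that contains all rows of $\mathbf W^*$ with leverage score one;*

*(b) a spanning set for $\mathbf W^*$ with at most $R^{d-\eta}$ rows;*

*(c) a distribution satisfying (2) with $R/\beta\le R^{d-\eta}$.*

*For $d=2$ and $N=3$, this holds even when $n_1=n_2=n_3=R-1$.*

*Proof.* A solution of (b) solves (a) by Lemma II.1. A solution of (c) solves (a) by listing the rows with $p_i\ge R^{\eta-d}$. Suppose therefore that an algorithm solves (a). Appending modes of size one lets us apply it to the tensors of Proposition IV.8.

Let $\Phi$ be uniquely satisfiable, of size $t\ge4$. Let $n$ be the least power of two that is at least $t^{c_0}$, for a constant $c_0$ chosen below. Identify $[n]^d$ with $\mathbb F_2^{d\log_2n}$.

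We maintain a list of at most $n^d/2$ binary strings of length $j$ that includes the prefix $\xi^*_{1:j}$. Initially $j=0$. Each round increases $j$ by one, in three steps.

1. Extend every string by $0$ and by $1$. The new list has at most $n^d$ members.

2. For a uniformly random linear map $H:\mathbb F_2^j\to[n]^d$, count the ordered pairs of list members with equal images. The expected count is at most $n^d+n^{2d}/n^d=2n^d$. Try $t$ independent maps and keep one with count at most $4n^d$. By Markov's inequality, this fails with probability at most $2^{-t}$.

3. Apply Proposition IV.8 with $\psi(\xi)=H\xi_{1:j}$. Run the algorithm $t$ times on the resulting tensor, and discard outputs with more than $R^{d-\eta}$ rows. Let $I$ be the union of the others. It contains $\psi(\xi^*)$ except with probability $2^{-t}$. Keep the list members whose images lie in $I$.

In step 3 we have $\nu=O(t\log n)$, so $R=O(n(t\log n)^{d^2})$. If $c_0$ is large enough in terms of $d$ and $\eta$, then

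$$|I|\le tR^{d-\eta}\le n^d/16 .$$

By the Cauchy–Schwarz inequality and step 2, at most $\sqrt{4n^d|I|}\le n^d/2$ strings remain. This restores the size bound.

After at most $t$ rounds, the list contains $\xi^*$ with probability at least $1-2t2^{-t}\ge1/2$. We find it by evaluating $\Phi$ on each member. The total time is polynomial in $t$, so Theorem II.2 gives $\mathsf{NP}=\mathsf{RP}$. ∎

## V. Examples

### A. A Small Tensor

The core of Section IV.C already shows the effect when $d=2$, and it can be checked by hand. Let $\mathcal T$ be the $2\times3\times3$ tensor with slices

$$\begin{pmatrix}0&1&0\\1&1&0\\0&0&0\end{pmatrix}=(e_0+e_1)^{\otimes2}-e_0^{\otimes2},\qquad\begin{pmatrix}0&0&1\\0&0&0\\1&0&1\end{pmatrix}=(e_0+e_2)^{\otimes2}-e_0^{\otimes2}.$$

By Lemma IV.5, it has rank $3$ and a unique CPD. Row $(0,0)$ has leverage score one in $\mathbf W^*$ and zero in $\mathbf T_1^T$. The leverage distribution of $\mathbf T_1^T$ therefore satisfies (2) for no $\beta>0$.

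Suppose that all eight other rows are sampled and that $\mathbf W=\mathbf W^*$. The minimum-norm solution of the sampled problem deletes the component $e_0^{\otimes2}$. The squared residual becomes $2$, whereas $\|\mathcal T\|_F^2=6$. One update thus lowers the fit from $1$ to $1-1/\sqrt3\approx0.42$.

### B. Sample Exponents

The table gives the exponent of $R$ in the worst-case value of $R/\beta$, for fixed $N$ and tensors of excess at most $q$. For $q\ge1$, the last column concerns polynomial-time algorithms, assumes $\mathsf{NP}\ne\mathsf{RP}$, and holds up to an arbitrarily small loss $\eta$.

| Excess bound | Optimal exponent for serving all exact CPDs | Lower bound for a unique CPD |
|---|---|---|
| $q=0$ | $1$ (from [7]) | $1$ |
| $q=1$ | $2$ | $2$ |
| general $q$ | $\min(q+1,N-1)$ | $\max\{d\le N-1:\binom d2\le q\}$ |
| $q\ge\binom{N-1}2$ | $N-1$ | $N-1$ |

For order three, the two columns agree for every $q$.

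## VI. Conclusion and Future

In this work we determined how the worst-case guarantee for target-based leverage score sampling deteriorates when the CP rank exceeds the rank of the matricized tensor. For fixed order and excess at most $q$, a sample that serves all exact CPDs needs $\Theta(R^{\min(q+1,N-1)})$ rows merely to preserve the rank of the KRP. Algorithm 1 attains the same order for $R/\beta$. By comparison, sampling from a known KRP attains $R/\beta=R$ [6]. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time pivoting scheme closes this gap, even for a unique CPD and excess one.

Two questions remain. First, for unique CPDs with $2\le q<\binom{N-1}2$, our upper and lower exponents differ. Second, our hard tensors rely on exact cancellation between components, and we do not claim that they are typical. It would be useful to find checkable conditions that exclude such cancellation, because a guarantee with nearly $R$ target-based samples for $R>n_1$ must rest on some additional assumption.

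## References

[1] T. G. Kolda and B. W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009).

[2] D. Cheng, R. Peng, Y. Liu and I. Perros, SPALS: Fast alternating least squares via implicit leverage scores sampling, NeurIPS (2016).

[3] C. Battaglino, G. Ballard and T. G. Kolda, A practical randomized CP tensor decomposition, SIAM J. Matrix Anal. Appl. 39 (2018).

[4] B. W. Larsen and T. G. Kolda, Practical leverage-based sampling for low-rank tensor decomposition, SIAM J. Matrix Anal. Appl. 43 (2022), arXiv:2006.16438.

[5] O. A. Malik, More efficient sampling for tensor decomposition with worst-case guarantees, ICML (2022), arXiv:2110.07631.

[6] V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç and J. Demmel, Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition, NeurIPS (2023), arXiv:2301.12584.

[7] I. Fakih, L. Grigori and K. Pierce, Accelerating the canonical polyadic alternating least squares optimization via a randomized interpolative decomposition, arXiv:2607.22194 (2026).

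[8] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986).

[9] N. D. Sidiropoulos and R. Bro, On the uniqueness of multilinear decomposition of N-way arrays, J. Chemometrics 14 (2000).

[10] B. Lovitz and F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, Forum Math. Sigma 11 (2023).

[11] J. Håstad, Tensor rank is NP-complete, J. Algorithms 11 (1990).

[12] M. Schaefer and D. Štefankovič, The complexity of tensor rank, Theory Comput. Syst. 62 (2018), arXiv:1612.04338.

[13] Y. Shitov, How hard is the tensor rank?, arXiv:1611.01559 (2016).

[14] D. Sivakumar, On membership comparable sets, J. Comput. System Sci. 59 (1999).

[15] L. Chen, E. Chitambar, R. Duan, Z. Ji and A. Winter, Tensor rank and stochastic entanglement catalysis for multipartite pure states, Phys. Rev. Lett. 105, 200501 (2010).
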